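# Stretched-Exponential Precision in Arrival Order Inference for Barabási–Albert Graphs with m ≥ 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magner, Sreedharan, Grama and Szpankowski asked for the best precision $\theta_*(\varepsilon)$ of an estimator that sees an unlabeled preferential attachment graph and must order at least a fraction $\varepsilon$ of its node pairs by arrival time. We determine $\log(1-\theta_*(\varepsilon))$ up to constant factors in the Barabási–Albert model with $n$ nodes and any fixed number $m\ge2$ of edges per node. We show that the fraction of pairs whose order is certain is asymptotic to an explicit constant times $n^{-2/(m+1)}$. For every density that exceeds this threshold by a fixed factor,
$$1-\theta_*(\varepsilon)=\exp\left(-\Theta\left(\varepsilon^{-(m^2-1)/(4m)}\right)\right),$$
and a quadratic-time estimator attains this rate. We also show that the largest number of pairs that can be ordered with no error at all, with high probability, is $\Theta\big(n^2/(\log n)^{4m/(m^2-1)}\big)$.

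**Keywords.** Preferential attachment graphs, partial order, error exponent, order polytope

## 1 INTRODUCTION

A snapshot of a growing network carries partial information about the order in which its nodes arrived. For some pairs of nodes the structure settles which is older, while for others the two orders are about equally likely. An analyst tracing an epidemic or a citation history may therefore prefer to report only reliable comparisons. The basic question is how quickly errors disappear as fewer comparisons are reported.

**Barabási–Albert model.** We use the version $\mathcal{PA}(n,m)$ of the model of [1] studied in [10]. The graph $G_1$ consists of vertex 1 with $m$ loops. For $t>1$, vertex $t$ sends $m$ edges into $G_{t-1}$. Given $G_{t-1}$, their endpoints are independent, and each equals $w$ with probability $\deg_{t-1}(w)/(2m(t-1))$. Parallel edges are kept, and $G=G_n$. Throughout, $m\ge2$ is fixed.

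Magner et al. [10] formalized the question through the optimal precision $\theta_*(\varepsilon)$ at density $\varepsilon$, which they bounded numerically by linear programming. Their Theorem 5.1 concerns the end of this curve where precision equals one. It states that the number of *perfect pairs*, whose order is certain, is $\Omega(n\log n)$ and $o(n^2)$ with high probability. They conjectured an upper bound $O(n^{1+\delta(m)})$ with $\delta(m)<1$. At positive density, they showed that their Peeling estimator has precision bounded away from zero.

**Our Contributions.** For fixed $m\ge 2$, we prove the following.

- The number of perfect pairs obeys a law of large numbers with an explicit constant (Theorem 3.1). This locates the density at which certainty ends.
- At all densities a fixed factor above that point, the optimal error is stretched exponential in $1/\varepsilon$, with exponent $(m^2-1)/(4m)$ (Theorem 3.2). This is our main result, and its lower bound holds for every estimator.
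- If certainty is relaxed to correctness of all reported pairs with high probability, the number of recoverable pairs rises from order $n^{2m/(m+1)}$ to exactly order $n^2/(\log n)^{4m/(m^2-1)}$ (Theorem 3.3).
- One estimator, running in time $O(n^2)$, attains both rates (Theorem 3.4).

**Prior Related Work.** Every total order estimator makes order $n^2$ inversions [9]. The partial order formulation was introduced in [10] and developed in [11]. Cantwell and Moore [6] approximate the posterior law of arrival times by belief propagation.

The closest result on perfect pairs is due to Janson and Lo [8], who extend Janson's work on uniform attachment [7]. In the version of preferential attachment that has a Pólya urn representation, they find the limit law and the moments of the number of descendants of the last vertex. Summing their first moment gives the expected number of perfect pairs in that version. The exponent and the mean in Theorem 3.1, and hence the conjectured bound, should therefore be credited to them. What Theorem 3.1 adds is concentration. Our proof follows ancestor sets forward in time, as Burghart [5] does for uniform attachment, and our backward exploration of descendants is modeled on [7, 8]. These works do not treat inference for pairs whose order is uncertain.

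For trees, Briend et al. [4] analyze ordering by Jordan centrality. Bäumler, Briend and Jorritsma [3] prove tail bounds for it in uniform recursive trees, and show that also examining a vertex's parent makes it less likely that an old vertex is taken for a young one. Our test for old vertices is an analogue of Jordan centrality. Our test for young vertices also looks at older relatives, but uses a growing number of them, so that both kinds of error are exponentially unlikely.

## 2 PROBLEM FORMULATION

We follow [10]. An estimator $\phi$ sees $H=\pi(G)$, where $\pi$ is a uniformly random relabeling, and returns a strict partial order $\sigma=\phi(H)$. A pair $u<_\sigma v$ is *wrong* if $v$ arrived before $u$. Let $K(\sigma)$ be the number of pairs in $\sigma$.

**Measures for evaluating estimators.** The density and precision of $\phi$ are
$$\delta(\phi)=\min_H\frac{K(\phi(H))}{\binom n2},\qquad \theta(\phi)=1-\mathbb E\left[\frac{\#\{\text{wrong pairs of }\sigma\}}{K(\sigma)}\right].$$
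The optimal curve is $\theta_*(\varepsilon)=\max\{\theta(\phi):\delta(\phi)\ge\varepsilon\}$. The density constraint must hold on every input, including atypical ones.

**Ancestors and descendants.** Ignore loops and direct each edge from its younger to its older end. Let $D(v)$ be the set of *descendants* of $v$, the vertices reachable from $v$. Let $U(u)$ be the set of *ancestors* of $u$, the vertices from which $u$ is reachable. Both sets include the vertex itself. Thus descendants are older and ancestors are younger.

We use two facts from [10, Lemma 3.3 and Theorem 3.5]. First, the Peeling procedure, which repeatedly deletes vertices of degree $m$, recovers all edge directions from $H$. Second, $u$ is certainly older than $v\neq u$, given $H$, if and only if $u\in D(v)$. Such a pair is *perfect*, and $X_n$ denotes the number of perfect pairs. Two vertices are *incomparable* if neither is a descendant of the other.

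**Notation.** Put
$$\alpha=\frac{m+1}2,\qquad \beta=\frac{m-1}2,\qquad \nu=\frac\beta\alpha,\qquad \gamma=\frac{\alpha\beta}m=\frac{m^2-1}{4m}.$$
Then $\alpha=\beta+1$, $\alpha+\beta=m$ and $1/\gamma=1/\alpha+1/\beta$. The positive constants $c,C$ may change from line to line, and depend only on $m$ unless stated otherwise.

## 3 MAIN RESULTS

### 3.1 Perfect pairs

**Theorem 3.1 (Number of perfect pairs).** *For fixed $m\ge2$, the ratio $X_n/n^{2m/(m+1)}$ converges in $L^1$ to*
$$\kappa_m=\frac{m+1}{2m}\left(\frac{m^2-1}{2m}\right)^{\frac2{m+1}}\frac{\Gamma(\frac{m+2}{m+1})\,\Gamma(\frac{m-1}{m+1})\,\Gamma(\frac m{m-1}+\frac2{m+1})}{\Gamma(\frac m{m+1})\,\Gamma(\frac m{m-1})}.$$

The proof is in Section 4.3. With high probability, then, the perfect pairs have density $(1+o(1))\varepsilon_c$, where
$$\varepsilon_c=2\kappa_m\,n^{-2/(m+1)}.$$

### 3.2 The optimal precision curve

**Theorem 3.2 (Optimal precision).** *Fix $m\ge2$ and $\eta>0$. There are $c,C>0$, depending on $m$ and $\eta$, such that for all large $n$ and all $\varepsilon\in[(1+\eta)\varepsilon_c,1]$,*
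$$\exp(-C\varepsilon^{-\gamma})\le1-\theta_*(\varepsilon)\le\exp(-c\varepsilon^{-\gamma}).$$

**Theorem 3.3 (Error-free inference).** *Fix $m\ge2$. Some estimator always reports at least $cn^2(\log n)^{-1/\gamma}$ pairs and has no wrong pair with probability $1-O(1/n)$. Conversely, for every estimator and every $\lambda>0$,*
$$\Pr\left[K(\sigma)\ge\lambda n^2(\log n)^{-1/\gamma}\text{ and $\sigma$ has no wrong pair}\right]\le C/\lambda+o(1).$$

For example, when $m=2$ there are order $n^{4/3}$ perfect pairs, but order $n^2/(\log n)^{8/3}$ pairs can be recovered without error. The optimal error at density $\varepsilon$ is $\exp(-\Theta(\varepsilon^{-3/8}))$.

The exponent has a simple intuition. To make vertices $u<v$ cross at time $s$, we must delay about $(s/u)^\alpha$ ancestors of $u$ and advance about $(v/s)^\beta$ descendants of $v$. The best choice of $s$ moves about $(v/u)^\gamma$ vertices, and a fraction of order $\varepsilon$ of all pairs have $v/u\ge1/\varepsilon$. The proofs are completed in Sections 4.5 and 4.6.

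### 3.3 Estimator

The estimator has an integer parameter $k$. The constants $c_1,C_1,c_2$ are fixed in Section 4.2.

**Algorithm 1** Old–Young$(H,k)$

1. Recover the edge directions, and compute $U(w)$ and $D(w)$ for every $w$.
2. Call $u$ *old* if the degrees in $U(u)$ sum to at least $c_1k^{2m/(m-1)}$.
3. Call $v$ *young* if $D(v)$ has at least $c_1k$ vertices of degree at most $C_1k^{1/(m-1)}$.
4. If fewer than $c_2nk^{-1/\gamma}$ vertices are old, or fewer than $c_2n$ are young, return the total order given by the labels of $H$.
5. Otherwise choose a set $O$ of $\lceil c_2nk^{-1/\gamma}\rceil$ old vertices. Return $u<_\sigma v$ for all $u\in O$ and all young $v\notin O$.

The output is a partial order. Two graph searches per vertex give running time $O(n^2)$.

**Theorem 3.4 (Performance of Old–Young).** *For fixed $m\geq 2$ there are constants $k_0,c_0>0$ such that the following holds whenever $k_0\le k\le c_0n^{\beta/m}$. Algorithm 1 has density at least $c_2^2k^{-1/\gamma}$ and precision at least $1-Ce^{-ck}$. It reports a wrong pair with probability at most $Cne^{-ck}$.*

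## 4 ANALYSIS OF ALGORITHMS, PROOFS

Unless we condition on $H$, we name vertices by their arrival times.

### 4.1 Growth of ancestor and descendant sets

We use the standard half-edge construction of the model (see, e.g., [2]). Vertex $t$ has $m$ *slots*, each consisting of a tail half-edge and a head half-edge, all *born* at time $t$. Tails belong to $t$, and all half-edges born at time 1 belong to vertex 1. Each slot born at $t\ge2$ has an independent *pointer*, uniform on the $2m(t-1)$ earlier half-edges. Its head belongs to the vertex that owns the half-edge pointed to. The resulting graph has law $\mathcal{PA}(n,m)$.

One lemma covers growth in both directions of time. Let $t_0,\dots,t_\ell$ be consecutive positive integers, increasing or decreasing. For $b>0$ put
$$h_i=\frac1{2t_i},\qquad g_i=\prod_{l<i}(1+bh_l)\asymp\max(t_i/t_0,\,t_0/t_i)^{b/2}.$$

**Lemma 4.1 (Growth).** *Let $Y_i\ge0$ be an adapted process with $Y_0$ deterministic. Write $\Delta_i=Y_{i+1}-Y_i$ and $\mu_i=h_iY_i$, and let $\mathbb E_i$ be expectation given the history up to step $i$. Suppose $\Delta_i\le bB_i$, where $B_i$ is conditionally binomial with mean at most $\mu_i$.*

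*(a) For $x\ge0$, with probability at least $1-e^{-x}$, we have $Y_i\le2(Y_0+bx)g_i$ for all $i$.*

*(b) Suppose also that, whenever $\mu_i\le1$,*
$$\mathbb E_i\Delta_i\ge b\mu_i-\Lambda\mu_i^2,\qquad \mathbb E_i\big[\Delta_i^2e^{|\Delta_i|}\big]\le\Lambda\mu_i.\tag{1}$$
*There is $c=c(b,\Lambda)>0$ such that, if $\max_iY_0g_ih_i\le c$ and $\sum_iY_0g_ih_i^2\le c$, then $\Pr[Y_\ell<Y_0g_\ell/4]\le2e^{-cY_0}$.*

*Proof.* (a) For $0\le\lambda\le1/b$, the binomial generating function gives
$$\mathbb E_ie^{\lambda Y_{i+1}}\le\exp\big(\lambda Y_i(1+bh_i+b^2h_i\lambda)\big).$$
Let $q_i=2g_i-1$ and $\lambda_i=1/(bq_i)$. Since $q_{i+1}=q_i(1+bh_i)+bh_i$, we have $\lambda_{i+1}(1+bh_i+b^2h_i\lambda_{i+1})\le\lambda_i$. Hence $e^{\lambda_iY_i}$ is a supermartingale, and the maximal inequality gives (a).

(b) By (a), except with probability $e^{-Y_0}$, we have $\mu_i\le\bar\mu_i:=2(1+b)Y_0g_ih_i\le1$ for all $i$. When $\mu_i\le\bar\mu_i$ and $0\le\lambda\le1$, (1) gives
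$$\mathbb E_ie^{-\lambda Y_{i+1}}\le\exp\big(-\lambda Y_i[1+bh_i-\Lambda h_i(\bar\mu_i+\lambda)]\big).$$
For a small constant $\lambda_*$, now define
$$\lambda_\ell=\lambda_*/g_\ell,\qquad \lambda_i=\lambda_{i+1}[1+bh_i-\Lambda h_i(\bar\mu_i+\lambda_{i+1})].$$
By backward induction, $\lambda_ig_i=(1-e_i)\lambda_{i+1}g_{i+1}$ with $0\le e_i\le\Lambda h_i(\bar\mu_i+\lambda_*/g_{i+1})$. The sum $\sum_i h_i/g_{i+1}$ telescopes to at most $1/b$. So $\sum e_i\le1/2$ when $c$ and $\lambda_*$ are small, and then $\lambda_0\ge\lambda_*/2$.

The process $e^{-\lambda_iY_i}\mathbf 1\{\mu_l\le\bar\mu_l\text{ for all }l<i\}$ is a supermartingale. Markov's inequality bounds the probability in (b) by $e^{-Y_0}+e^{-\lambda_*Y_0/4}$. □

We apply (b) forward with $b=m+1$ and backward with $b=m-1$. In both cases $g_ih_i$ grows like a positive power of the time ratio. Both size conditions therefore follow from
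$$Y_0g_\ell\le c\,t_\ell\tag{2}$$
with a sufficiently small $c$.

**Forward marking.** Mark $Y_0$ half-edges at time $t_0$. At each later time, mark every new head whose slot points to a marked half-edge. If there is such a head, also mark the $m$ new tails. Every marked half-edge belongs to an ancestor of an owner of an initial mark.

The number of marks increases by $\Delta=B+m\mathbf 1\{B\ge1\}$, where $B$ is binomial with $m$ trials and mean $\mu$. We have $\Delta\le\min(2m,(m+1)B)$ and $\mu-\mu^2/2\le\Pr[B\ge1]\le\mu$. So Lemma 4.1, including (1), applies with $b=m+1$.

Let $W_t(u)$ be the total degree in $G_t$ of $U(u)\cap[t]$. It equals the number of marks when we start from the half-edges of $u$ at time $u$. Hence, with probability at least $1-e^{-x}$,
$$|U(u)\cap[t]|\le W_t(u)\le C(1+x)(t/u)^\alpha\quad\text{for all }u\le t\le n.\tag{3}$$

**Backward exploration.** Start with $Y_0\ge1$ *active* slots, born after $t_0$, whose pointers are independent and uniform on the half-edges born by time $t_0$. At step $t=t_0,t_0-1,\dots,2$, reveal the active pointers that land on half-edges born at $t$, and retire those slots.

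- If one of them lands on a tail, say that $t$ is *reached*, and activate all $m$ slots of $t$.
- Otherwise, activate those slots of $t$ whose heads were hit.

Call a slot *explored* if it is ever active. By induction, the reached vertices are exactly the descendants, other than 1, of the owners of the initial heads. The outcome of the exploration is determined by the explored pointers. Given this outcome, all other pointers remain independent and uniform.

Let $Q_t$ be the number of active slots just before step $t$, and let $\mu=Q_t/(2t)$. Their pointers are conditionally independent and uniform on $2mt$ half-edges. So the number $J_t$ retired at step $t$ is binomial with mean $2\mu$, and the number $B$ landing on tails is binomial with mean $\mu$. The increment $\Delta=Q_{t-1}-Q_t$ satisfies
$$|\Delta|\le mJ_t,\qquad 0\le(m-1)B-\Delta\le mJ_t(J_t-1).$$
Thus Lemma 4.1, including (1), applies with $b=m-1$. Note also that $\Delta\le m-1$ if $t$ is reached, and $\Delta\le0$ otherwise.

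Let $S(t)$ count the explored slots born after $t$. We claim that, with probability at least $1-2e^{-x}$,
$$S(t)\le C(Y_0+x)(t_0/t)^\beta\quad\text{for all }1\le t\le t_0.\tag{4}$$
Indeed, $S(t)\le Y_0+m\sum_{l>t}J_l$, and the conditional mean of $e^{J_l}$ is at most $e^{2Q_l/l}$. For $t=t_02^{-i}$ with $i\ge1$, Markov's inequality gives
$$\sum_{l>t}J_l\le2\sum_{l>t}Q_l/l+x+i$$
except with probability $e^{-x-i}$. Inserting Lemma 4.1(a) and using the monotonicity of $S$ proves (4).

Write $S_v$ for $S$ when we start from the $m$ slots of $v$ with $t_0=v-1$, and put $S_1=0$. With probability at least $1-2e^{-x}$,
$$|D(v)\cap(t,n]|\le S_v(t)\le C(1+x)(v/t)^\beta\quad\text{for all }t\ge1.\tag{5}$$

**Lemma 4.2 (Vertices of low degree).** *Fix the pointers of some slots, called frozen, and let the others be independent and uniform. Let $A\subseteq[n]$ be such that, for each $w\in A$, at most $w$ frozen slots are born after $w$. Let $N$ count the vertices of $A$ with final degree at most $d$. Then*
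$$\mathbb E\,2^N\le\exp\Big(C\sum_{w\in A}(d^2w/n)^{m/2}\Big).$$

*Proof.* Let $h_t$ be the number of unfrozen slots born at $t$, divided by $2m(t-1)$. Put $y_t=d^{-1}\prod_{t<l\le n}(1+h_l)$. The hypothesis gives $y_w\ge cd^{-1}\sqrt{n/w}$ for $w\in A$.

Fix $A'\subseteq A$, and let $V_t$ be the total degree of $A'\cap[t]$ in $G_t$. Each unfrozen slot born at $t$ hits $A'$ with probability $V_{t-1}/(2m(t-1))$. Since $(1+y)e^{hy/(1+y)}\ge1+y(1+h)$,
$$\mathbb E_{t-1}(1+y_t)^{-V_t}\le(1+y_{t-1})^{-V_{t-1}}(1+y_t)^{-m\mathbf 1\{t\in A'\}}.$$
Iterating gives $\mathbb E(1+1/d)^{-V_n}\le\prod_{w\in A'}y_w^{-m}$. By Markov's inequality, all vertices of $A'$ have degree at most $d$ with probability at most $\prod_{w\in A'}ey_w^{-m}$. Summing over $A'\subseteq A$ proves the lemma. □

### 4.2 Proof of Theorem 3.4

Put $s=\lfloor nk^{-1/\beta}\rfloor$ and $r=\lfloor sk^{-1/\alpha}\rfloor\asymp nk^{-1/\gamma}$. Then
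$$(n/s)^\beta\asymp(s/r)^\alpha\asymp k,\qquad \frac{k^2}s\asymp\frac{k(n/s)^\alpha}n\asymp\frac{k^{m/\beta}}n\le c_0^{m/\beta}.$$
Taking $c_0$ small ensures that $r\ge2k$ and that (2) holds in each application below. We take $k_0$ large. Call an event *likely* if it fails with probability at most $Ce^{-ck}$.

We use the following averaging principle. Let $A$ be a random subset of a fixed set $P$, where $|P|\ge2k$.

($*$) *If each fixed $k$-subset of $P$ is likely to meet $A$, then it is likely that $|A|\ge c'|P|$, for some constant $c'>0$.*

Indeed, when $|A|<c'|P|$, a uniform $k$-subset misses $A$ with probability at least $(1-2c')^k$. So $\Pr[|A|<c'|P|]\le Ce^{-ck}(1-2c')^{-k}$, and we take $c'$ small.

**Many vertices are old.** Fix a $k$-set $I\subseteq[r]$, and mark one tail of each member at time $r$. By Lemma 4.1(b), there are likely at least $ck^2$ marks at time $s$. Then some $u\in I$ has $W_s(u)\ge ck$. By ($*$), it is likely that at least $c'r$ vertices have this property.

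Condition on the history up to time $s$. For each such $u$, start marking afresh from $\lceil ck\rceil$ half-edges of $U(u)\cap[s]$. By Lemma 4.1(b), it is likely that $W_n(u)\ge ck(n/s)^\alpha\ge c_1k^{m/\beta}$, provided $c_1$ is small. By Markov's inequality, it is likely that at least half of these vertices are old.

**Many vertices are young.** Let $t_0=\lfloor n/2\rfloor$, and fix a $k$-set $I\subseteq(t_0,n]$. The first slot of each member points to a half-edge born by $t_0$ with probability at least $1/2$, independently. It is likely that at least $k/4$ do. Condition on which ones do, and explore backward from them.

By Lemma 4.1(b) and (4), it is likely that $Q_s\ge ck^2$ and $S(s)\le Ck^2$. The set $R$ of reached vertices in $(s,t_0]$ then satisfies
$$ck^2\le\frac{Q_s-k}{m-1}\le|R|\le Ck^2.$$

Freeze the explored slots and the first slots of $I$. Define $Y(t)$ as the sum of three terms: the total degree of $R\cap[t]$ in $G_t$, the number $m|R\cap(t,n]|$, and the number of frozen slots born after $t$. Then $Y(s)\le Ck^2$, and $Y$ increases only when an unfrozen slot hits $R$. By Lemma 4.1(a) with $b=1$ and $x=k$, it is likely that the final total degree of $R$ is at most $Ck^2\sqrt{n/s}\le Ck^2k^{1/(m-1)}$.

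For large $C_1$, at least half of $R$ therefore has degree at most $d:=C_1k^{1/(m-1)}$. Every vertex of $R$ is a descendant of one of the $k$ members of $I$. So some member is young, provided $c_1$ is small. By ($*$), it is likely that at least $cn$ vertices are young.

This fixes $c_1$, $C_1$ and $c_2\le1$ so that step 4 is used with probability at most $Ce^{-ck}$.

**Late vertices are rarely old.** For $u>s$, (3) gives $\Pr[u\text{ is old}]\le Ce^{-ck}$.

**Early vertices are rarely young.** Let $v\le s$, and put $\lambda=c'k$ with $c'$ small. We may assume $\lambda\ge1$. Set $t_*=(\lambda s^\beta)^{1/\alpha}\in[1,s]$, and note that $d^2/n\le C/s$.

Since $m/2=\beta+1/2$,
$$\sum_{w\le t_*}(w/s)^{m/2}\le t_*(t_*/s)^\beta=\lambda.$$
Apply Lemma 4.2 with no frozen slots. The probability that at least $c_1k/2$ vertices $w\le t_*$ have degree at most $d$ is at most $e^{C\lambda}2^{-c_1k/2}$.

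For the remaining descendants, explore from $v$ and freeze the explored slots. By (5), it is likely that $S_v(t)\le\lambda(s/t)^\beta$ for all $t\ge1$. On this event $S_v(w)\le w$ for $w>t_*$, so Lemma 4.2 applies to $A=D(v)\cap(t_*,s]$. Splitting $A$ into dyadic intervals gives
$$\sum_{w\in A}(w/s)^{m/2}\le\sum_{i\ge0}2^{-im/2}\lambda2^{(i+1)\beta}\le C\lambda.$$
So the same bound $e^{C\lambda}2^{-c_1k/2}$ holds for $A$. Choosing $c'$ small yields $\Pr[v\text{ is young}]\le Ce^{-ck}$.

**Conclusion.** Step 5 reports at least $c_2^2n^2k^{-1/\gamma}/2$ pairs, and step 4 reports all pairs. This proves the density bound on every input.

A wrong pair in step 5 involves an old vertex $u>s$ or a young vertex $v\le s$. The expected number of such vertices is at most $Cne^{-ck}$, which bounds the probability of a wrong pair in that step. Each such vertex lies in at most $n$ pairs. Adding the probability of step 4, we get $1-\theta\le Ck^{1/\gamma}e^{-ck}$. Decreasing $c$ absorbs the polynomial factor. □

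### 4.3 Proof of Theorem 3.1

Let $N=n^\nu$, so that $N^\alpha=n^\beta$. For $x>0$ put $Z_n(x)=|U(\lceil xN\rceil)|/n$, with value zero if $xN>n$. Then
$$\frac{X_n+n}{n^{1+\nu}}=\int_0^\infty Z_n(x)\,dx,\qquad \mathbb EZ_n(x)\le\min(1,Cx^{-\alpha}),\tag{6}$$
where the bound comes from (3). Let $a=m/(m-1)$ and
$$F(y)=\int_0^1\big(1-(1+y\tau^\beta)^{-a}\big)\,d\tau.$$
We claim that for $x\ne x'$,
$$(Z_n(x),Z_n(x'))\xrightarrow{d}\big(F(2\gamma\xi x^{-\alpha}),\,F(2\gamma\xi'(x')^{-\alpha})\big),\tag{7}$$
where $\xi,\xi'$ are independent Gamma variables with shape $m/(m+1)$ and scale 1.

**Early growth.** Let $u=\lceil xN\rceil$, $u'=\lceil x'N\rceil$ and $t_1=\lfloor RN\rfloor$, for a large constant $R$. Up to time $t_1$, both $W_t(u)$ and $W_t(u')$ are tight by (3). In particular, $u$ and $u'$ are incomparable with probability $1-o(1)$.

While the two ancestor sets are disjoint and of bounded total degree, each process jumps by $m+1$ with probability $W_t/(2t)+O(t^{-2})$ per step. Other jumps, and simultaneous jumps, have probability $O(t^{-2})$. On the time scale $\log t$, the processes therefore converge to independent pure birth processes that start at $m$ and jump by $m+1$ at rate $w/2$ from state $w$.

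Divided by $m+1$, each is a Yule process of rate $\alpha$ with initial mass $m/(m+1)$. By the Gamma limit of the Yule process, as $n\to\infty$ and then $R\to\infty$,
$$(x/R)^\alpha W_{t_1}(u)\xrightarrow{d}(m+1)\xi,\tag{8}$$
jointly with the independent limit for $u'$.

**Late growth.** Put $p_t=W_t(u)/(2mt)$. The marking rule gives
$$\mathbb E_t\Delta p_t=\frac{1-p_t-(1-p_t)^m}{2(t+1)},\qquad \mathbb E_t(\Delta p_t)^2\le\frac{Cp_t}{t^2},\qquad \frac{p_t}2\le p_{t+1}\le p_t+\frac1t.$$
Let $\psi(p)=\log((1-p)^{1-m}-1)$. Then $\psi'(p)=(m-1)/(1-p-(1-p)^m)$, so $\psi'(p_t)\,\mathbb E_t\Delta p_t=\beta/(t+1)$.

Condition on the history up to $t_1$, with $W_{t_1}(u)=w$. Put $y=(m-1)w/(2mR^\alpha)$, and suppose $y\le y_0$. The constants below may depend on $y_0$. Define
$$L_t=\psi(p_t)-\psi(p_{t_1})-\beta\log(t/t_1),\quad\text{so that}\quad e^{\psi(p_t)}=(1+o(1))\,y\,(t/n)^\beta e^{L_t}.$$
Until $|L_t|$ first exceeds 1, the value $p_t$ is bounded away from 1 and $W_t(u)\ge cw(t/t_1)^\alpha$. In this range $|\psi'|\le C/p$ and $|\psi''|\le C/p^2$. Taylor's formula gives
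$$|\mathbb E_t\Delta L_t|+\mathbb E_t(\Delta L_t)^2\le\frac C{tW_t(u)}.$$
These bounds sum to at most $C/w$. By Doob's inequality for the stopped process, $\max_{t_1\le t\le n}|L_t|\le w^{-1/3}$ with probability at least $1-Cw^{-1/3}$.

Vertex $t+1$ joins $U(u)$ with conditional probability $1-(1-p_t)^m=1-(1+e^{\psi(p_t)})^{-a}$. The number that join differs from the sum of these probabilities by a martingale of variance at most $n$. Hence $Z_n(x)=F(y)+O(w^{-1/3})+o(1)$ with probability at least $1-Cw^{-1/3}-o(1)$. The same holds for $x'$. Let $n$, then $R$, then $y_0$ tend to infinity. By (8), this proves (7).

**Integration.** By (7) and bounded convergence, the integral of $Z_n$ over any bounded interval has convergent mean and vanishing variance. By (6) and $\alpha>1$, the tail of the integral is uniformly small in $L^1$. So $X_n/n^{1+\nu}$ converges in $L^1$ to $\int_0^\infty\mathbb EF(2\gamma\xi x^{-\alpha})\,dx$.

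For $q>0$, integration by parts and the Beta integral give
$$\int_0^\infty\big(1-(1+qx^{-\alpha})^{-a}\big)\,dx=q^{1/\alpha}\,\frac{\Gamma(\nu)\Gamma(a+1/\alpha)}{\Gamma(a)}.$$
Take $q=2\gamma\xi\tau^\beta$, and use $\int_0^1\tau^\nu d\tau=\frac{m+1}{2m}$ and $\mathbb E\xi^{1/\alpha}=\Gamma(\frac{m+2}{m+1})/\Gamma(\frac m{m+1})$. The result is $\kappa_m$. □

### 4.4 Reversing a pair under the posterior

Independently of the graph, let $T_1<\dots<T_n$ be the order statistics of $n$ uniform points in $[0,1]$. Give the $i$th arriving vertex the *clock* $T_i$. Given $H$, we index the clocks by the vertices of $H$. The clock vector $T$ then lies in the order polytope [12]
$$\mathcal P=\{T\in[0,1]^n:T_u\le T_v\text{ whenever }u\in D(v)\}.$$
Parallel edges can make feasible arrival orders unequally likely, so we do not use the uniform posterior of [10, Lemma 3.1]. The following weaker property suffices.

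**Lemma 4.3 (Posterior density).** *Given $H$, the vector $T$ has a positive density on $\mathcal P$. Its values at two points that differ in $j$ coordinates are within a factor $e^{Cj}$.*

*Proof.* Take a vertex $w$ with initial degree $d_0\in\{m,2m\}$. List its in-neighbors by clock, let $j_1,j_2,\dots$ be their edge multiplicities, and put $d_i=d_0+j_1+\dots+j_i$. By Bayes' rule, the density is proportional to the product over $w$ of the factors $\prod_id_{i-1}^{j_i}$, since the denominators and multinomial coefficients do not depend on the order. This expression is defined for every ordering, feasible or not.

Interchanging consecutive in-neighbors with multiplicities $j,j'$, at current degree $d$, changes the logarithm of a factor by
$$\pm\big(j'\log(1+j/d)-j\log(1+j'/d)\big)=O(d^{-2}).$$
When one in-neighbor moves past several others, the values of $d$ are distinct, so the total change is $O(1)$. One clock affects at most $m$ factors. Changing the clocks one at a time proves the lemma. □

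For incomparable vertices $u,v$ and $0<z\le1/2$, define
$$\operatorname{cost}_z(u,v)=\#\{w\in U(u):T_w<2z\}+\sum_{w\in D(v),\,T_w>z/2}\Big(1+\log\frac{2T_w}z\Big).$$

**Lemma 4.4 (Reversal).** *Given $H$ and such $u,v,z$, there is an injection $\Psi:\mathcal P\to\mathcal P$ that changes only the clocks counted in the cost, and whose image has $T_v<T_u$. If $\operatorname{cost}_z(u,v)\le M$ throughout a measurable set $\mathcal A\subseteq\mathcal P$, then*
$$\Pr[T\in\mathcal A\mid H]\le e^{CM}\Pr[T\in\Psi(\mathcal A)\mid H].$$

*Proof.* The sets $U(u)$ and $D(v)$ are disjoint. Apply $f$ to the clocks in $U(u)$ and $g$ to those in $D(v)$, where
$$f(x)=\max\Big(x,\,z+\frac x2\Big),\qquad g(x)=\begin{cases}x,&x\le z/2,\\ z-z^2/(4x),&x>z/2.\end{cases}$$
Both functions are strictly increasing maps of $[0,1]$ into itself, with $g(x)\le x\le f(x)$ and $g<z\le f$. In particular, the new clock of $v$ is smaller than that of $u$.

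To see that $\mathcal P$ is preserved, let $w\in D(w')$. If $w\in U(u)$, then $f$ is applied to both clocks. If $w'\in D(v)$, then $g$ is applied to both. In all other cases $T_w$ does not increase and $T_{w'}$ does not decrease.

Each changed clock contributes $1/2$ or $(z/(2T_w))^2$ to the Jacobian, which is therefore at least $e^{-2M}$ on $\mathcal A$. At most $M$ clocks change. Lemma 4.3 and a change of variables finish the proof. □

For an integer $M\ge1$, call an incomparable ordered pair $(u,v)$ *cheap* if $T_u\ge2^{-M}$ and $\operatorname{cost}_z(u,v)\le M$ for some $z\in\{2^{-1},\dots,2^{-M}\}$. Lemma 4.4 gives
$$\Pr[(u,v)\text{ is cheap}\mid H]\le Me^{CM}\Pr[T_v<T_u\mid H].\tag{9}$$

Return to naming vertices by arrival time. Let $B_M$ count the incomparable pairs $u<v$ that are not cheap. Let $i_0=\lceil n^{\nu/2}\rceil$, and let $\mathcal T$ be the event that $i/(2n)\le T_i\le2i/n$ for all $i\ge i_0$. Chernoff bounds give $\Pr[\mathcal T]\to1$.

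**Lemma 4.5 (Most pairs are cheap).** $\ \mathbb E[B_M\mathbf 1_{\mathcal T}]\le Cn^2M^{-1/\gamma}+Cn^{1+\nu/2}$.

*Proof.* The number of pairs with $u<\max(32i_0,2^{2-M}n)$ is within the stated bound. For any other pair $u<v$, put $s=u^{\alpha/m}v^{\beta/m}\in[u,v]$. Then
$$(s/u)^\alpha=(v/s)^\beta=(v/u)^\gamma.$$
Choose a power of two $z$ with $s/4<zn\le s/2$. Then $2^{-M}\le z\le1/2$.

On $\mathcal T$ we have $T_u\ge2^{-M}$. The ancestors counted in the cost satisfy $w\le4zn$. The descendants counted satisfy $w>i_0$, and hence $1<2T_w/z\le w/t'$, where $t'=zn/4$. Therefore, on $\mathcal T$,
$$\operatorname{cost}_z(u,v)\le|U(u)\cap[1,4zn]|+S_v(t')+\int_{t'}^\infty S_v(t)\,\frac{dt}t.$$
By (3) and (5), the right side is at most $C(1+x)(v/u)^\gamma$ except with probability $3e^{-x}$. So this pair contributes at most $C\exp(-cM(u/n)^\gamma)$ to the expectation. Summing over $u$ and $v$ gives $Cn^2M^{-1/\gamma}$. □

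### 4.5 Proof of Theorem 3.2

**Upper bound.** Take $k=\lfloor\min(c_2^{2\gamma}\varepsilon^{-\gamma},\,c_0n^{\beta/m})\rfloor$. Since $\varepsilon\ge\varepsilon_c$ and $\beta/m=\gamma/\alpha$, we have $k+1\ge c\varepsilon^{-\gamma}$. If $k$ exceeds a large constant, Theorem 3.4 gives density at least $\varepsilon$ and error at most $\exp(-c\varepsilon^{-\gamma})$. Otherwise $\varepsilon^{-\gamma}$ is bounded. The label order, which has density 1 and error $1/2$, then suffices after decreasing $c$.

**Lower bound.** Let $\delta(\phi)\ge\varepsilon$ and put $\rho=\eta/(4+4\eta)$. By Theorem 3.1, with probability $1-o(1)$,
$$X_n\le(1+\eta/2)\varepsilon_c\tbinom n2\le(1-2\rho)\varepsilon\tbinom n2.$$
Take $M=\lceil C'\varepsilon^{-\gamma}\rceil$, with $C'$ large in terms of $m$ and $\eta$. As $\varepsilon n^2\ge cn^{1+\nu}$, Lemma 4.5 gives $\mathbb E[B_M\mathbf 1_{\mathcal T}]\le\frac\rho4\varepsilon\binom n2$ for large $n$. Hence $X_n+B_M\le(1-\rho)K(\sigma)$ with probability at least $1/2$.

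Every pair of $\sigma$ is wrong, perfect, cheap, or counted by $B_M$. Thus
$$\frac\rho2\le\mathbb E\left[\frac{\#\{\text{wrong pairs of }\sigma\}+\#\{\text{cheap pairs of }\sigma\}}{K(\sigma)}\right]\le(1+Me^{CM})(1-\theta(\phi)).$$
The last step uses (9) and the fact that $\sigma$ is determined by $H$. The lower bound follows. □

### 4.6 Proof of Theorem 3.3

For the first claim, apply Theorem 3.4 with $k=\lceil C'\log n\rceil$ and $C'$ large.

For the converse, put $\zeta=(1+\nu)/2<1$ and $M=\lfloor c'\log n\rfloor$, with $c'$ small. Call $w$ *light* if $|U(w)|\le n^\zeta$ and $|D(w)|\le n^\zeta$. This property is determined by $H$. Let $\mathcal L$ be the event that every vertex with clock at least $2^{-M-1}$ is light.

On $\mathcal T$, such vertices arrive no earlier than time $n2^{-M-2}$. Apply (3) and (5) with $x=2\log n$, taking $t=n^\nu$ in (5). With high probability, all these vertices satisfy $|U(w)|\le C2^{\alpha M}\log n$ and $|D(w)|\le Cn^\nu\log n$. So $\Pr[\mathcal L]\to1$.

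Fix $H$, and let $\mathcal Z\subseteq\mathcal P$ be the set on which $\mathcal L$ holds and $\sigma$ has no wrong pair. For each incomparable pair $u<_\sigma v$ and each $z\in\{2^{-1},\dots,2^{-M}\}$, let
$$\mathcal A_{u,v,z}=\{T\in\mathcal Z:T_u\ge2^{-M},\ \operatorname{cost}_z(u,v)\le M\}.$$
On this set, the map $\Psi_{u,v,z}$ of Lemma 4.4 moves only light vertices.

We claim that any point $T'$ lies in at most $4Mn^{1+\zeta}$ of the images $\Psi_{u,v,z}(\mathcal A_{u,v,z})$. If it lies in any, some pair of $\sigma$ is wrong at $T'$. Fix one such pair. It is correct at every preimage, so one of its two vertices, say $w$, was moved. Then $w$ is light, and either $u\in D(w)$ or $v\in U(w)$. This leaves at most $4n^{1+\zeta}$ choices of $(u,v)$ and $M$ choices of $z$, proving the claim.

Summing Lemma 4.4 over all triples now gives
$$\mathbb E\big[\mathbf 1_{\mathcal Z}\cdot\#\{\text{cheap pairs of }\sigma\}\big]\le4Me^{CM}n^{1+\zeta}=O\big(n^{(3+\zeta)/2}\big),$$
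provided $c'$ is small. On $\mathcal Z$, the number $K(\sigma)$ is at most $X_n+B_M$ plus the number of cheap pairs of $\sigma$. Theorem 3.1 and Lemma 4.5 therefore yield
$$\mathbb E\big[K(\sigma)\mathbf 1_{\mathcal Z\cap\mathcal T}\big]\le Cn^2(\log n)^{-1/\gamma}.$$
Markov's inequality and $\Pr[\mathcal L\cap\mathcal T]\to1$ complete the proof. □

## 5 CONCLUSIONS

For fixed $m\ge2$, certainty about arrival order ends at density $2\kappa_mn^{-2/(m+1)}$. At all densities a fixed factor above this point, the optimal error is stretched exponential with exponent $(m^2-1)/(4m)$. Error-free inference remains possible up to a density of order $(\log n)^{-4m/(m^2-1)}$.

We have not determined the leading constant in $\log(1-\theta_*(\varepsilon))$. The tree case $m=1$, where our exponent vanishes, is also outside these results.
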